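# Exact Marginal Productivity Indices of Indexable Restless Bandits in Subcubic Bit Complexity at a Fixed Discount Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

Niño-Mora (2007) proved that an LP($\mathscr F$)-indexable restless bandit with $n$ states is indexable, and that an adaptive-greedy algorithm computes its marginal productivity index (MPI), or Whittle index, in $O(n^3)$ arithmetic operations. The exponent has since been lowered. On $L$-bit rational data, however, exact operands have order $nL$ bits, so charging each arithmetic operation for its operands cannot give a bound below $n^3L$.

This paper goes below that bound for discounted bandits whose data have an $L$-bit common denominator. For every fixed discount factor, a Las Vegas algorithm returns all MPI values as exact fractions in $\tilde O(n^{2.893}L)$ expected bit operations. It applies to every LP($\mathscr F$)-indexable bandit, provided that boundaries in $\mathscr F$ can be listed in nearly linear time. It also applies, with no family $\mathscr F$, to every indexable bandit in which each state has a single indifference wage. Index values may be tied or exponentially close, and no lower bound on marginal work is assumed. For families with small boundaries, a subcubic bound holds uniformly in the discount factor. Indexability is assumed, not tested.

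*Key words:* restless bandits; Whittle index; marginal productivity index; LP-indexability; exact computation; bit complexity; randomized algorithms

## 1. Introduction

The index of Whittle (1988) assigns to each state of an indexable restless bandit the wage at which engaging and resting are equally good. The main result of Niño-Mora (2007, Th. 5.4) gives sufficient conditions for this index to exist, called LP($\mathscr F$)-indexability. It shows that under them the index is computed by a fast-pivoting adaptive-greedy algorithm, whose loop takes $(2/3)n^3+O(n^2)$ arithmetic operations. See also Niño-Mora (2020).

Akbarzadeh and Mahajan (2022) gave a cubic algorithm that needs no family $\mathscr F$. Gast et al. (2023) reduced the count to $O(n^{2.5286})$ by rectangular matrix multiplication, for which better bounds are now available (Uznański 2026).

These counts treat an operation on real numbers as one step. If the data are fractions of $L$ bits, tableau entries and index values are fractions of order $nL$ bits, and all of those bits may be needed to rank two states. The counts above then yield $\tilde O(n^4L)$ and $\tilde O(n^{3.5286}L)$ bit operations.

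The best bound we know to follow directly from the literature is $\tilde O(n^{\omega+1}L)$, where $\omega$ is an exponent of matrix multiplication. It comes from evaluating each of the $n$ successive policies with the exact solver of Storjohann (2005). With the exponent $9/4$ of OpenAI (2026) this is about $n^{3.25}L$, and even $\omega=2$ would leave it cubic. The obstacle is that the adaptive-greedy scheme may compare order $n^2$ marginal productivity rates, each of order $nL$ bits.

Write $H=1/(1-\beta)$, where $\beta<1$ is the largest one-stage discount factor. This paper makes three contributions, stated in Theorem 5.2.

(i) The exact MPI of an LP($\mathscr F$)-indexable bandit is computed in $\tilde O(H^{12/7}n^{2.893}L)$ expected bit operations, given a nearly linear-time routine for boundaries in $\mathscr F$. This is subcubic for fixed $\beta$, and indeed for $H\le n^{0.06}$.

(ii) The same bound holds without any family $\mathscr F$ for bandits that are indexable in the sense of Niño-Mora (2020, Def. 1).

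(iii) In the setting of (i), if outer boundaries have at most $b$ states, then $\tilde O((n^{2.834}+b^{1/2}n^{2.626})L)$ expected bit operations suffice for every $\beta<1$.

These are asymptotic results on bit complexity under the discounted criterion. They do not improve the unit-cost operation counts, and they do not provide a test of indexability.

The method for (i) and (ii) does not visit the states in index order. A *survey* covers an interval of wages by cells and finds the optimal actions of many states on any requested cell, at about the cost of one exact linear solve. A recursion turns surveys into a wage that divides the index values fairly evenly.

Several ingredients are borrowed. Exact access to an inverse matrix comes from Storjohann (2015) and Birmpilis et al. (2023). Discarding actions by proximity to the optimum appears in Ye (2011) and Graur et al. (2026). The random-sign estimates follow Alon et al. (1999) and Charikar et al. (2004), and sampled value iteration follows Kearns and Singh (1999). The recursion on Schur complements is of the kind used by Harvey (2009), and divide and conquer over nested parametric optima is familiar from Gallo et al. (1989). The survey and the balancing recursion are, to our knowledge, new.

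Section 2 fixes the model. Section 3 develops the exact and approximate tools. Section 4 presents the survey, and Section 5 proves the main theorem.

## 2. Indexation for Restless Bandits with Rational Data

### 2.1 The Model and the Cost Measure

We use the discrete-stage form of a discounted semi-Markov bandit with state space $N$, $|N|=n$. Action $a\in\{0,1\}$ in state $i$ earns $r_i^a$, expends work $q_i^a$, and has discounted transition weights $\phi^a_{ij}\ge0$. The largest row sum of $\Phi^0$ and $\Phi^1$ is $\beta<1$. At wage $\nu$, the optimal values solve
$$\vartheta_i(\nu)=\max_{a\in\{0,1\}}\Big\{r_i^a-\nu q_i^a+\sum_j\phi_{ij}^a\vartheta_j(\nu)\Big\}.\tag{1}$$
Let $\delta_i(\nu)$ be the term for $a=1$ in (1) minus the term for $a=0$.

For an active set $S\subseteq N$, let $\Phi^S,r^S,q^S$ take their rows from action 1 on $S$ and from action 0 elsewhere. Put $\Gamma^S=(\Phi^1-\Phi^0)(I-\Phi^S)^{-1}$. The marginal reward and marginal work vectors are
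$$d^S=r^1-r^0+\Gamma^Sr^S,\qquad w^S=q^1-q^0+\Gamma^Sq^S.$$
The set $S$ is optimal at $\nu$ iff $d^S-\nu w^S$ is nonnegative on $S$ and nonpositive off $S$. In that case $\delta(\nu)=d^S-\nu w^S$.

All data are fractions with a common denominator. The denominator and the numerators have at most $L\ge\log_2n$ bits, so that $H\le2^L$. We count bit operations on a random-access machine, and $\tilde O$ hides powers of $\log(nL)$.

Fix $\omega\in[2.2,2.4]$ such that $m\times m$ matrices of $\ell$-bit integers can be multiplied in $m^\omega\ell$ bit operations, up to logarithmic factors. The matrix multiplication exponent is the same over $\mathbb Q$ and $\mathbb C$ (Bürgisser et al. 1997, Ch. 15). Hence $\omega=2.372$ is valid by Alman et al. (2025), and every $\omega>9/4$ is valid by OpenAI (2026).

### 2.2 Two Indexability Hypotheses

A family $\mathscr F\subseteq2^N$ is *monotonically connected* if it contains $\emptyset$ and $N$, is closed under unions, and has the following property: whenever $S\subsetneq S'$ are members, there are $j,j'\in S'\setminus S$ with $S\cup\{j\}\in\mathscr F$ and $S'\setminus\{j'\}\in\mathscr F$. The *outer boundary* of $S\in\mathscr F$ is $\partial S=\{j\notin S:S\cup\{j\}\in\mathscr F\}$.

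For such a family, the bandit is *LP($\mathscr F$)-indexable* if:

(i) $w^\emptyset,w^N\ge0$, with $d_i^\emptyset\le0$ where $w_i^\emptyset=0$, and $d_i^N\ge0$ where $w_i^N=0$;

(ii) $w_i^S>0$ whenever both $S$ and $S\triangle\{i\}$ belong to $\mathscr F$; and

(iii) at every wage, some member of $\mathscr F$ is optimal.

The adaptive-greedy algorithm starts from $S=\emptyset$. At each step it picks $i\in\partial S$ maximizing $d_i^S/w_i^S$, calls this ratio $\nu_i^*$, and adds $i$ to $S$. We break ties by the smallest label. By Niño-Mora (2007, Th. 5.4(a) and its proof), on an LP($\mathscr F$)-indexable bandit this produces the MPI from the largest value to the smallest, and
$$S(\nu):=\{i:\nu_i^*>\nu\}\quad\text{is optimal at every wage }\nu.\tag{2}$$
In particular $S(\nu)\in\mathscr F$.

**Assumption 2.1** One of the following holds.

(A) The bandit is LP($\mathscr F$)-indexable, and a given routine lists $\partial S$ in $\tilde O(n)$ bit operations for any $S\in\mathscr F$.

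(B) There are real numbers $\nu_i^*$ with $\operatorname{sgn}\delta_i(\nu)=\operatorname{sgn}(\nu_i^*-\nu)$ for all $i$ and $\nu$.

Case (B) is indexability as defined in Niño-Mora (2020), and it also implies (2). It has its own greedy rule. Let $S=S(\nu)\ne N$, and let $\lambda$ be the largest index outside $S$. Then $S$ is optimal on some interval $[\lambda,\lambda+\varepsilon]$. For $i\notin S$ we have $d_i^S-\lambda w_i^S\le0$, with equality iff $\nu_i^*=\lambda$, and equality forces $w_i^S>0$. Thus $\lambda$ is the maximum of $d_i^S/w_i^S$ over $i\notin S$ with $w_i^S>0$, and the maximizers are exactly the states of index $\lambda$. The rule adds all of them to $S$, one per step, and repeats.

### 2.3 The Wage Grid

In both cases every index has the form $d_i^S/w_i^S$. By Cramer's rule and Hadamard's inequality, each such ratio is a quotient of integers of absolute value at most $M$, for an explicit $M=2^{O(nL)}$.

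Choose $P=O(nL)$ with $2^P>4M^2$. The *grid* consists of the odd multiples of $2^{-P}$ in $[-M-1,M+1]$. It has three properties.

- No grid wage equals a ratio $d_i^S/w_i^S$.
- At the lowest grid wage $S(\nu)=N$, and at the highest $S(\nu)=\emptyset$.
- Between adjacent grid wages there is at most one fraction with denominator at most $M$. A continued fraction expansion recovers it in $\tilde O(nL)$ bit operations.

A *window* is a nonempty set of consecutive grid wages. State $i$ is *active* at $\nu$ if $i\in S(\nu)$, and *passive* otherwise. In case (A), both actions of a state can be optimal at a grid wage. The next result resolves such ties.

**Lemma 2.2** *In case (A), let $\nu$ be a grid wage.*

(a) *$S(\nu)$ is the only member of $\mathscr F$ that is optimal at $\nu$.*

(b) *Given $Y\subseteq N$, the largest member of $\mathscr F$ inside $Y$ can be found in $\tilde O(n^2)$ bit operations. It equals $S(\nu)$ if $S(\nu)\subseteq Y\subseteq\{i:\delta_i(\nu)\ge0\}$.*

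*Proof.* Let $S\in\mathscr F$ be optimal. Suppose that $S\subsetneq S'\in\mathscr F$, with $\delta(\nu)\ge0$ on $S'$. Some $j\in S'\cap\partial S$ then has $d_j^S-\nu w_j^S=0$ and $w_j^S>0$, which is impossible on the grid. Applying this to the union of two optimal members gives (a), and applying it to $S(\nu)$ gives the second claim of (b).

For the first claim, start from $\emptyset$ and add boundary states lying in $Y$ until none remains. If the result $S$ did not contain some member $S'\subseteq Y$, connectedness applied to $S\subsetneq S\cup S'$ would supply another such state. □

## 3. Exact Tableau Entries and Optimal Slacks

### 3.1 Compact Matrices and Local Pivoting

Call a rational matrix *compact* if it is given as $XB^{-1}Y$, where $X,B,Y$ are integer matrices with $O(n)$ rows and columns and $O(L)$-bit entries, and the entries of $B^{-1}$ are bounded by $2^{O(L)}$. Sums and concatenations of a bounded number of compact matrices are compact.

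By the bordered determinant formula, every minor of a compact matrix is an integer of $O(nL)$ bits divided by $\det B$. Consequently, each Schur complement of a submatrix, and each inverse of a submatrix, has numerators and a common denominator of $O(nL)$ bits.

We use the following result of Birmpilis et al. (2023, Sec. 9). Let $C$ be a nonsingular integer matrix of order $O(n)$ with $O(L)$-bit entries. A Las Vegas algorithm computes, in $\tilde O(n^\omega L)$ expected bit operations, its Smith invariants $s_j$ and integer vectors $u_j,v_j$, reduced modulo $s_j$, such that
$$C^{-1}-\sum_j u_jv_j^{\mathsf T}/s_j\quad\text{is an integer matrix.}\tag{3}$$

**Lemma 3.1** *After $\tilde O(n^\omega L)$ expected bit operations of preprocessing, any entry of a compact matrix can be obtained exactly in $\tilde O(nL)$ bit operations.*

*Proof.* The matrix $XB^{-1}Y$ is the upper right block of the inverse of
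$$C=\begin{bmatrix}I&X&0\\0&B&Y\\0&0&I\end{bmatrix},$$
and all entries of $C^{-1}$ are bounded by $2^{O(L)}$. Compute (3). Choose a prime of $O(\log(nL))$ bits that does not divide $\det C$, and invert $C$ modulo this prime. By Newton iteration, lift the inverse to a prime power $Q=2^{O(L)}$ exceeding four times the bound on the entries. This costs $\tilde O(n^\omega L)$.

Since $\sum_j\log s_j=O(nL)$, summing (3) along a balanced binary tree gives the fractional part of a requested entry in $\tilde O(nL)$ bit operations. Subtracting it from the entry modulo $Q$ determines the integer part. □

**Proposition 3.2** *Starting from any set reached by either greedy rule, $k$ further steps that examine at most $b$ candidate states each can be carried out exactly in $\tilde O\big((n^\omega+k^2(k+b)n)L\big)$ expected bit operations.*

*Proof.* Let $S$ be the starting set, $\Gamma=\Gamma^S$, and $S'=S\cup V$ with $V\cap S=\emptyset$. Put $f^S=(I-\Phi^S)^{-1}r^S$. The vector $(I-\Phi^S)(f^{S'}-f^S)$ equals $d^{S'}$ on $V$ and vanishes elsewhere. Hence $d^{S'}=d^S+\Gamma_{NV}d_V^{S'}$. Moreover,
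$$\det(I-\Gamma_{VV})=\det(I-\Phi^{S'})/\det(I-\Phi^S)\ne0.$$
Therefore
$$d^{S'}=d^S+\Gamma_{NV}(I-\Gamma_{VV})^{-1}d_V^S,\tag{4}$$
and the same identity holds for $w$.

Preprocess the compact matrix $[\,I-\Gamma,\ d^S,\ w^S\,]$. At each step, update $(I-\Gamma_{VV})^{-1}$ by bordering, and evaluate (4) at the candidates. This takes $O(k^2+kb)$ entry requests and operations on fractions of $O(nL)$ bits. □

### 3.2 Excluded Actions

Let $\mathcal E=N\times\{0,1\}$ be the set of *actions*, and regard $r,q$ as vectors in $\mathbb R^{\mathcal E}$. Define the matrix $A$ by $(A\vartheta)_{ia}=\vartheta_i-\sum_j\phi_{ij}^a\vartheta_j$. The slacks in (1) form the vector
$$s(\nu)=\nu q-r+A\vartheta(\nu)\ge0.$$

An *exclusion set* is a set $D\subseteq\mathcal E$ with at most one action per state. States with no action in $D$ are *undecided*. The set $D$ is *valid* at $\nu$ if the policy $S(\nu)$ uses none of its actions. By (2), an exclusion of $(i,0)$ stays valid at all lower wages, and an exclusion of $(i,1)$ stays valid at all higher wages.

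Let $\mathcal L_D$ be the sum of the range of $A$ and the space of vectors supported on $D$. Let $\Pi_D$ be the orthogonal projector onto $\mathcal L_D^\perp$. For $c\in\mathbb R^{\mathcal E}$, the discounted Bellman equations
$$\min_{a:\,(i,a)\notin D}(c+A\vartheta)_{ia}=0,\qquad i\in N,\tag{5}$$
have a unique solution $\vartheta$. Let $\sigma_D(c)$ equal $c+A\vartheta$ off $D$ and zero on $D$. It has at most one nonzero entry per undecided state, and none at other states.

**Lemma 3.3**

(a) *The map $\sigma_D$ is positively homogeneous. Moreover, $\sigma_D(c)=\sigma_D(\Pi_Dc)$ and $\|\sigma_D(c)\|_2\ge\|\Pi_Dc\|_2$.*

(b) *$\|\sigma_D(c)-\sigma_D(c')\|_\infty\le2H\|c-c'\|_\infty$.*

(c) *If $D$ is valid at $\nu$, then $\sigma_D(\nu q-r)$ agrees with $s(\nu)$ off $D$. Any action at which it is positive may be validly excluded at $\nu$.*

(d) *$\Pi_D$ is compact. If $T\cap D=\emptyset$ and $D\cup T$ is an exclusion set, then $(\Pi_D)_{TT}$ is positive definite and*
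$$\Pi_{D\cup T}=\Pi_D-(\Pi_D)_{\mathcal ET}\,\big((\Pi_D)_{TT}\big)^{-1}(\Pi_D)_{T\mathcal E}.\tag{6}$$

*Proof.* (a) Homogeneity is immediate from (5). Adding $A\vartheta'$ to $c$ only shifts the solution of (5), and the entries of $c$ on $D$ play no role. Finally, $\sigma_D(c)-c\in\mathcal L_D$, so $\Pi_D\sigma_D(c)=\Pi_Dc$.

(b) By contraction, the two solutions of (5) differ by at most $H\|c-c'\|_\infty$. Also $\|A\|_\infty\le1+\beta$ and $1+(1+\beta)H=2H$.

(c) An optimal policy avoids $D$, so $\vartheta(\nu)$ solves (5). No optimal policy uses an action with positive slack.

(d) Let $J$ be the coordinate projector onto $\mathcal E\setminus D$. The rows outside $D$ include those of a policy, so $\|JA\vartheta\|_2\ge\|\vartheta\|_2/(H\sqrt n)$. Hence
$$\Pi_D=J-JA(A^{\mathsf T}JA)^{-1}A^{\mathsf T}J$$
is compact after clearing denominators.

Suppose that $y\in\mathcal L_D$ is supported on $T$, and write $y=A\vartheta+y'$ with $y'$ supported on $D$. Then $A\vartheta$ vanishes on the rows of a policy, so $\vartheta=0$ and $y=0$. Thus the columns of $\Pi_D$ indexed by $T$ are independent. Their Gram matrix is $(\Pi_D)_{TT}$, and (6) subtracts the projector onto their span. □

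### 3.3 Two Approximation Routines

**Lemma 3.4** *Let $H\le n$ and $n^{-O(1)}\le\varepsilon\le1$.*

(a) *Let $z\in\mathbb R^{\mathcal E}$ be fixed, with $\|z\|_2\le1$. Let $\Psi$ have $p$ rows of independent uniform signs, where $p$ is a sufficiently large multiple of $\varepsilon^{-2}\log n$. With probability at least $1-n^{-10}$, every $y$ with $\|y-\Psi z\|_\infty\le\varepsilon/2$ satisfies $\|p^{-1}\Psi^{\mathsf T}y-z\|_\infty\le\varepsilon$.*

(b) *Let $c$ have $O(\log n)$-bit entries and $\|c\|_\infty\le2$. Then $\sigma_D(c)$ can be computed within $\varepsilon$ in each entry in $\tilde O(Hn^2L)$ bit operations. After a one-time preprocessing of cost $\tilde O(n^2L)$, this can also be done in $\tilde O(H^5n\varepsilon^{-2}L)$ expected bit operations, with failure probability at most $n^{-10}$.*

*Proof.* (a) Coordinate $e$ of $p^{-1}\Psi^{\mathsf T}\Psi z-z$ is
$$p^{-1}\sum_l\sum_{f\ne e}\Psi_{le}\Psi_{lf}z_f.$$
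This is a sum of independent signs whose squared coefficients total at most $1/p$. Hoeffding's inequality and a union bound make all coordinates at most $\varepsilon/2$ in absolute value. Replacing $\Psi z$ by $y$ adds at most $\varepsilon/2$.

(b) The solution of (5) lies in $[-2H,2H]^N$. Run value iteration from zero, clip the iterates to this cube, and evaluate each action within $\varepsilon/(5H)$. After $O(H\log n)$ iterations the error in $\vartheta$ is at most $2\varepsilon/5$. One more evaluation gives the slacks within $\varepsilon$. Direct summation gives the first cost.

For the second, estimate $\sum_j\phi^a_{ij}\vartheta_j$ from fresh samples, each equal to $\vartheta_j$ with probability $\phi^a_{ij}$ and to zero with the remaining probability. By Hoeffding's inequality, $O(H^4\varepsilon^{-2}\log n)$ samples per action and iteration suffice. With stored cumulative row sums, a sample costs $\tilde O(L)$. □

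## 4. Surveying a Window of Wages

In this section and in Section 5.1, assume $H^6\le n^{\omega-1}$ and set
$$K=\big\lfloor(n^{\omega-1}/H^6)^{2/7}\big\rfloor\ge1.\tag{7}$$
Because $2.2\le\omega\le2.4$, we have
$$H^6nK^{7/2}\le n^\omega,\qquad HK\le n^{0.4},\qquad Hn^2\le n^\omega.\tag{8}$$

The survey rests on a dichotomy. If the remaining slack is concentrated on few actions, a small number of random linear measurements exposes one of them. If it is spread out, one full computation exposes many actions at once.

### 4.1 Cells

Let $D'$ be valid on a window $I$, and put $z(\nu)=\Pi_{D'}(\nu q-r)$. Call $I$ *null* if this affine function is identically zero. By Lemma 3.3(a, c), both actions of every undecided state are then optimal throughout $I$.

If $I$ is not null, then $z(\nu)\ne0$ for every $\nu\in I$. Indeed, suppose $z(\nu)=0$, so that $s(\nu)$ vanishes off $D'$. Near a grid wage the set in (2) is constant, so $s$ is affine and nonnegative there. It therefore vanishes off $D'$ in a neighborhood of $\nu$, which forces $z\equiv0$.

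For a non-null window, write
$$z(\nu)=(\nu-\nu_0)z_1+z_0,\qquad z_1=\Pi_{D'}q,\qquad z_0\perp z_1,$$
taking $\nu_0=0$ if $z_1=0$. If $z_j\ne0$, let $\rho_j$ be a power of two in $[\|z_j\|_2,2\|z_j\|_2]$, and put $\bar z_j=z_j/\rho_j$. Otherwise put $\rho_j=0$ and $\bar z_j=0$. The Gram matrix of $\Pi_{D'}r$ and $\Pi_{D'}q$ determines whether $I$ is null, and yields $\nu_0,\rho_0,\rho_1$. Define
$$\rho(\nu)=|\nu-\nu_0|\rho_1+\rho_0,\qquad \theta(\nu)=\frac{(\nu-\nu_0)\rho_1}{\rho(\nu)}\in[-1,1].$$
The function $\theta$ is nondecreasing, and orthogonality gives
$$\rho(\nu)/3\le\|z(\nu)\|_2\le\rho(\nu).\tag{9}$$
By Lemma 3.3(a), the *normalized slack* $x(\nu)=\sigma_{D'}(\nu q-r)/\rho(\nu)$ satisfies
$$x(\nu)=\sigma_{D'}\big(\theta(\nu)\bar z_1+(1-|\theta(\nu)|)\bar z_0\big),\qquad\|x(\nu)\|_2\ge1/3.\tag{10}$$

Given a tolerance $\tau\le1$, let $\eta$ be a power of two in $(\tau/(24H),\tau/(12H)]$. Divide $[-1,1]$ into intervals of length $\eta$. Their nonempty preimages in $I$ under $\theta$ are the *$\tau$-cells* of $I$. There are $O(H/\tau)$ of them. Each endpoint is found in $\tilde O(nL)$ bit operations by inverting $\theta$ and rounding to the grid.

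**Lemma 4.1** *Suppose that $\bar z_0,\bar z_1$ are known within $\eta$ in each entry. For any $\tau$-cell, one successful use of Lemma 3.4(b), with $\varepsilon=\tau/2$, gives a vector $\hat x$ such that $\|\hat x-x(\nu)\|_\infty\le\tau$ throughout the cell.*

*Proof.* In (10), use the approximate vectors and an endpoint of the cell's $\theta$-interval. The argument of $\sigma_{D'}$ changes by at most $\eta+2\eta$ in each entry. By Lemma 3.3(b), its value changes by at most $6H\eta\le\tau/2$. □

### 4.2 The Survey

Let $D$ be valid on a window $W$. Let $k\le2K$ be at most the number of undecided states. The survey maintains sets $T(\nu)$ of additional exclusions, represented by one wage threshold per recorded action. A *piece* is a maximal subwindow on which $T(\nu)$ is a constant set $T$. It is *open* if $|T|<k$. The notions of Section 4.1 are applied to a piece with $D'=D\cup T$. Put
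$$\tau_1=\frac1{10\lceil\sqrt K\rceil},\qquad\tau_2=\frac1{40\lceil\sqrt n\rceil}.$$

**Table 1: The Survey Procedure.**

> **Start.** Set $T(\nu)=\emptyset$ on $W$.
>
> **Rounds $t=1,\dots,k$.** For each piece that is open and non-null at the start of the round:
>
> 1. Estimate $\bar z_0,\bar z_1$ by Lemma 3.4(a), using a sign matrix $\Psi_t$ reserved for this round.
> 2. For each $\tau_1$-cell, compute $\hat x$ by Lemma 4.1 with sampled value iteration.
> 3. If the largest entry of $\hat x$ exceeds $\tau_1$, record its action $(i,a)$ on the cell. Record it also at all lower wages if $a=0$, or at all higher wages if $a=1$.
>
> **Partition.** Divide each remaining open non-null piece into $\tau_2$-cells. Every other piece is one cell.
>
> **Request for a cell.** Return $k$ exclusions, obtained as follows.
>
> - If its piece is not open, take them from $T$.
> - If its piece is open and null, let $Y$ consist of the states whose active action is not in $D\cup T$. Find $S(\nu)$ by Lemma 2.2(b), and read off the exclusions.
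> - Otherwise compute $\bar z_0,\bar z_1$ exactly and round them. Compute $\hat x$ with tolerance $\tau_2$ by direct value iteration. Take the exclusions from $T\cup\{e:\hat x_e>\tau_2\}$.

**Proposition 4.2** *The survey partitions $W$ into $O(n)$ cells. With probability $1-O(n^{-9})$, every request returns $k$ exclusions, at distinct states undecided by $D$, that are valid throughout the requested cell.*

*Proof.* A piece has $O(H\sqrt K)$ cells of tolerance $\tau_1$. To count open pieces, consider the interval from the first open piece to the last. Every action $(i,0)$ recorded somewhere on this interval is recorded on the first piece, and every action $(i,1)$ is recorded on the last. So fewer than $2k$ actions occur on the interval, and it has at most $2k$ pieces.

The rounds therefore make $O(HK^{5/2})$ estimates and records. The final partition has $O(HK^{5/2}+HK\sqrt n)$ cells. Both counts are $O(n)$ by (8). With the stated probability, all estimates succeed. Lemmas 4.1 and 3.3(c) then show inductively that every recorded exclusion is valid. The same holds for the exclusions found in the last case of a request.

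It remains to show that each request has $k$ exclusions to return. This is clear for a piece that is not open.

An open piece has a state undecided by $D\cup T$. It cannot be null in case (B), where no state is indifferent at a grid wage. If it is null in case (A), then $S(\nu)\subseteq Y\subseteq\{i:\delta_i(\nu)\ge0\}$ throughout the piece. Lemma 2.2(b) gives the whole policy, which is the same at all of its wages.

Finally, let $\nu$ lie in an open non-null piece at the end. Since $|T(\nu)|<k$, some round added nothing to $T(\nu)$. The piece containing $\nu$ was open in that round. It was also non-null, because further exclusions only project $z$ further. Its cell recorded no action, so the normalized slack $x$ of that round satisfies $\|x\|_\infty\le2\tau_1$.

The vector $x$ has at most $n$ nonzero entries. Those below $1/(6\sqrt n)$ contribute at most $1/36$ to $\|x\|_2^2\ge1/9$. The number of entries that are at least $1/(6\sqrt n)$ is therefore at least
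$$\frac{1/9-1/36}{4\tau_1^2}=\frac1{48\tau_1^2}\ge2K.$$

Use primes for the quantities at the end of the survey. Since $z'(\nu)$ is a projection of $z(\nu)$, (9) gives $\rho'(\nu)\le3\rho(\nu)$. Each of the actions just counted either belongs to the final $T(\nu)$, or satisfies
$$x'_e=s_e(\nu)/\rho'(\nu)\ge x_e/3\ge1/(18\sqrt n)>2\tau_2.$$
In the latter case $\hat x_e>\tau_2$, so the request finds it. □

**Proposition 4.3** *As long as its estimates succeed, the survey takes $\tilde O(n^\omega L)$ expected bit operations, and so does each request.*

*Proof.* Each $\Psi_t$ has $p=\tilde O(H^2K)$ rows, and we may take $p\ge K$. Draw all of them at the start and stack them as $\Psi$. By (8), $\Psi$ has $O(n)$ rows. Hence
$$G_D=[\,I,\ r,\ q,\ \Psi^{\mathsf T}]^{\mathsf T}\,\Pi_D\,[\,I,\ r,\ q\,]$$
is compact, and we preprocess it by Lemma 3.1. Entries are returned exactly, and rounds before $t$ request no row belonging to $\Psi_t$. The vectors measured in round $t$ are therefore independent of $\Psi_t$, as Lemma 3.4(a) requires.

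*Exact work in a round.* For each open piece we need the entries of $G_{D\cup T}$ in the columns $r,q$ and in the rows $r,q,\Psi_t$. They determine $\nu_0$, the $\rho_j$, and the vectors $\Psi_t\bar z_j$.

List the sets $T$ from the first open piece to the last. Insert intermediate sets, making removals before additions, so that consecutive sets differ in one action. The list has $O(K)$ sets and involves $O(K)$ actions. The union of each listed set with $D$ is an exclusion set.

For a segment of $m$ sets in this list, let $T_*$ be their intersection, and let $V$ be their union minus $T_*$. Then $|V|\le m$. Store the submatrix of $G_{D\cup T_*}$ with columns $V,r,q$ and rows $V,r,q,\Psi_t$. By (6), the matrix for either half of the segment is a submatrix of a Schur complement of this one, with a positive definite pivot block. Recursive block inversion (Strassen 1969) and block multiplication compute it in $O(pm^{\omega-1})$ arithmetic operations. The matrix for the whole list is obtained in the same way from $O(pK)$ entries of $G_D$.

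Halving down to single sets takes $O(pK^{\omega-1})$ operations in total. Every matrix formed is a sum or product of a bounded number of Schur complements and inverses of submatrices of $G_D$. It thus has numerators and a common denominator of $O(nL)$ bits, and products can be taken over the integers after clearing denominators. The exact work costs $\tilde O(H^2K^\omega nL)$ per round.

*Approximate work in a round.* The estimates of the $\bar z_j$ cost $\tilde O(Knp)$. There are $O(HK^{3/2})$ cells, and each costs $\tilde O(H^5nKL)$ by Lemma 3.4(b). Sorting all thresholds recorded so far costs $\tilde O(HK^{5/2}nL)$.

Since $\omega\le5/2$, a round costs $\tilde O(H^6nK^{5/2}L)$. By (8), all rounds cost $\tilde O(n^\omega L)$. The final partition needs one more batch of Gram matrices and $O(n)$ endpoints, which is within the same bound.

A request needs either Lemma 2.2(b), or the $4n$ entries of the compact matrix $\Pi_{D\cup T}[r,q]$ and one direct value iteration. It costs $\tilde O((n^\omega+Hn^2)L)=\tilde O(n^\omega L)$. □

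Surveying a one-point window repeatedly, and adding the answers to $D$, determines at that wage the actions of $m$ undecided states with $\lceil m/(2K)\rceil$ surveys. We call this *revealing* $m$ states. The procedure chooses which states these are, unless $m$ is the number of all undecided states.

## 5. Computing the Index

### 5.1 Balanced Splits

Let $D$ be valid on $W$. A *$k$-split* divides $W$ into a lower part $W^-$ and an upper part $W^+$, either of which may be empty. If $W^-\ne\emptyset$, it exhibits $k$ undecided states that are active throughout $W^-$. If $W^+\ne\emptyset$, it exhibits $k$ undecided states that are passive throughout $W^+$.

Put $R=2^{\lceil\sqrt{\log_2n}\rceil}$ and $k_h=KR^h$.

**Lemma 5.1** *Suppose that at least $4k_h$ states are undecided and that all surveys succeed. Then a $k_h$-split can be found with at most $2^h(2R+1)R^h$ surveys, each receiving $O(\log n)$ requests. This number is $n^{o(1)}k_h/K$.*

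*Proof.* For $h=0$, run a survey with $k=2K$. Label a requested cell *active* if at least $K$ of the returned states are active, and *passive* otherwise. Place an active sentinel before the first cell and a passive sentinel after the last. Binary search finds an active position immediately followed by a passive one. By (2), cutting between them gives a $K$-split.

For $h\ge1$, maintain a subwindow $W'$, initially $W$, and two initially empty sets $U_1,U_0$ of states undecided by $D$. The invariants are:

- the states of $U_1$ are active, and those of $U_0$ are passive, throughout $W'$;
- if $W$ has wages below $W'$, then $k_h$ states undecided by $D$ are known to be active at all of them;
- if $W$ has wages above $W'$, then $k_h$ such states are known to be passive at all of them.

While $|U_1|<k_h$ and $|U_0|<k_h$, enlarge $D$ by the exclusions for $U_1\cup U_0$, and find a $k_{h-1}$-split of $W'$ relative to the enlarged set. This is possible because at least $2k_h\ge4k_{h-1}$ states remain undecided.

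If one part is empty, add the states exhibited for the other part to $U_1$ or $U_0$, as appropriate. Otherwise let $\nu$ be the largest wage of the lower part, and reveal $2k_h$ states at $\nu$ relative to the original $D$.

- If at least $k_h$ of them are active, replace $W'$ by its upper part. Add that part's $k_{h-1}$ passive states to $U_0$.
- Otherwise at least $k_h$ of them are passive. Replace $W'$ by its lower part, and add that part's $k_{h-1}$ active states to $U_1$.

The invariants are preserved by (2). Each iteration increases $|U_1|+|U_0|$ by $k_{h-1}$, so there are at most $2R$ iterations. If the loop ends with $|U_1|\ge k_h$, cut just above $W'$. Otherwise cut just below $W'$. The invariants show that this is a $k_h$-split.

The number $t_h$ of surveys satisfies $t_0=1$ and $t_h\le2R(t_{h-1}+R^h)$. Hence $t_h/R^h+2R\le2^h(2R+1)$. Finally, $h\le\sqrt{\log_2n}$, so $2^h(2R+1)=n^{o(1)}$. □

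### 5.2 The Main Result

**Theorem 5.2** *Consider a discounted bandit with $L$-bit rational data as in Section 2.1. There are Las Vegas algorithms that return its MPI as exact fractions, with the following expected bit costs.*

(a) *Under either case of Assumption 2.1, the cost is*
$$\tilde O\big(H^{12/7}\,n^{(5\omega+9)/7+o(1)}L\big).$$

(b) *In case (A), if $|\partial S|\le b$ for all $S\in\mathscr F$, the cost is*
$$\tilde O\big((n^{(2\omega+4)/3}+b^{1/2}n^{(\omega+3)/2})L\big),$$
*uniformly in $\beta<1$.*

*Proof.* (a) If $H^6>n^{\omega-1}$, apply Proposition 3.2 $n$ times with $k=1$ and $b=n$. The cost $\tilde O(n^{\omega+1}L)$ is within the bound. The same method handles bounded $n$. Otherwise take $K$ from (7), and suppose for now that all surveys succeed.

A subproblem is a window with endpoints $\nu_-\le\nu_+$ for which $S(\nu_-)$ and $S(\nu_+)$ are known. Its task is to find the indices of
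$$U=S(\nu_-)\setminus S(\nu_+).$$
The other states keep their actions throughout the window, which defines a valid exclusion set. The initial subproblem is the whole grid, with $U=N$. Write $m=|U|$.

If $m<4K$, run the greedy rule for $m$ steps from $S(\nu_+)$, examining only candidates in $U$. The unrestricted rule passes through $S(\nu_+)$ and adds exactly the states of $U$ next. The restriction therefore changes none of its choices. By Proposition 3.2 and (8), this costs $\tilde O(n^\omega L)$.

If $m\ge4K$, take the largest $h$ with $4k_h\le m$, so that $k_h>m/(4R)$, and find a $k_h$-split. Both parts are nonempty, because all of $U$ is active at $\nu_-$ and passive at $\nu_+$. Let $\nu<\nu'$ be the adjacent grid wages at the cut. Reveal all $m$ states at both wages. The states of $S(\nu)\setminus S(\nu')$, if any, share one index, which is recovered as in Section 2.3. Recurse on the two parts. Their state sets
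$$S(\nu_-)\setminus S(\nu)\qquad\text{and}\qquad S(\nu')\setminus S(\nu_+)$$
are disjoint, and each has at most $m-k_h$ elements.

The recursion has depth $O(R\log n)=n^{o(1)}$. At each depth the state sets are disjoint, so at most $n/(4K)$ subproblems are divided further. By Lemma 5.1, each of these uses $n^{o(1)}m/K$ surveys. In total there are $n^{1+o(1)}/K$ subproblems, surveys and requests. By Proposition 4.3 and (7), the cost is
$$\tilde O\big(n^{\omega+1+o(1)}L/K\big)=\tilde O\big(H^{12/7}n^{(5\omega+9)/7+o(1)}L\big).$$
By Proposition 4.2, all surveys succeed with probability $1-o(1)$.

To exclude wrong answers, check every set $S$ claimed to equal $S(\nu)$ at a cut. Compute $d^S$ and $w^S$ exactly by Lemma 3.1, and test optimality at $\nu$. In case (A), also test that $S\in\mathscr F$, using Lemma 2.2(b) with $Y=S$. A set that passes is $S(\nu)$, by Lemma 2.2(a) in case (A) and by the strict signs in case (B). These checks fit within the cost bound.

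The indices returned depend only on the checked sets and on exact arithmetic, so a completed run that passes all checks is correct. Restart whenever a check fails, an operation is undefined, or the running time exceeds a sufficiently large multiple of the bound. By Markov's inequality, each attempt completes with probability at least $1/2$.

(b) Run the adaptive-greedy algorithm in phases of
$$k=\Big\lfloor\min\big\{n^{(\omega-1)/3},\ (n^{\omega-1}/b)^{1/2}\big\}\Big\rfloor$$
steps, where we may assume $b\le n$, so that $k\ge1$. By Proposition 3.2, the total cost is
$$\tilde O\big((n^{\omega+1}/k+n^2k(k+b))L\big),$$
which is the stated bound. □

Taking $\omega$ sufficiently close to $9/4$ gives $\tilde O(H^{12/7}n^{2.893}L)$ in part (a) and $\tilde O((n^{2.834}+b^{1/2}n^{2.626})L)$ in part (b). Subcubic cost at a fixed discount factor does not depend on that recent exponent: $\omega=2.372$ already gives $\tilde O(n^{2.981}L)$ in part (a).
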